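# A Short Coupling Proof of the Swendsen-Wang Cut Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Swendsen-Wang cut algorithm of Barbu and Zhu samples a probability on the partitions of a finite graph by recoloring one random cluster at a time. Their main theorem gives an acceptance probability that makes the chain reversible. In this paper, we prove it in two steps. 1) *Detaching*: We compare the current partition with the one in which the cluster has a color of its own, using the same edge coins for both. 2) *Balancing*: We write the probability flow between two partitions in a visibly symmetric form. The proof never computes the probability of an edge configuration, and it treats splitting, merging, and regrouping together. It holds for every target, all edge probabilities, all label proposals, and every cluster selection rule that does not consult the current colors. Ergodicity follows under explicit positivity conditions. A two-vertex example shows that the acceptance probability, although valid, need not equal the Hastings probability of the total proposal, as the original proof asserts.

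**Index Terms**—Swendsen-Wang cuts, cluster sampling, Markov chain Monte Carlo, coupling, detailed balance.

## 1 Introduction

Segmentation, stereo matching, and redistricting all lead to probabilities on the partitions of a graph. When neighboring vertices are strongly coupled, a sampler should move them together. Swendsen and Wang [13] showed how to do this for the Potts model, and Wolff [15] gave a version that grows a single cluster from a seed. Barbu and Zhu [1] allowed an arbitrary target, arbitrary edge probabilities, and a varying number of colors. Their main result [1, Theorem 2] is that the bias of cluster formation can be corrected using only two sets of boundary edges, the *Swendsen-Wang cuts*.

In this paper, we give a shorter proof of that result. It rests on two ideas.

1. *Detaching*. Turning an edge off has the same effect as giving its ends different colors. Once the cut around a set $A$ is off, the clustering therefore proceeds as if $A$ had its own color. That second clustering never reads the coins on the cut, so the two events are independent.
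2. *Balancing*. A move and its reverse have the same detached partition. They therefore share their one complicated factor, which need not be evaluated.

We now compare this argument with earlier work.

First, the proof in [1] sums over edge configurations, matches two such sums by a bijection, and handles splitting and merging separately. None of these steps is needed here.

Second, the shortest general derivation we know uses the auxiliary bond variables of Edwards and Sokal [2]. It computes the joint law of colors and bonds, conditions on the bonds, and sums them out. We replace this calculation by one use of independence.

Third, the closest argument in spirit is the usual justification of Wolff's algorithm, as presented by Krauth [9]. It factors the probability of a seeded cluster into an interior part and a boundary part. Our contribution is to recognize the common factor as *the probability of selecting the same set from the detached partition*. In this form, the argument also covers rules that depend on all the other clusters, such as the first algorithm of [1].

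The tools are standard. Shared edge coins are a basic device of percolation theory [5]. The symmetric minimum underlies the method of Hastings [6], and balancing each type of move separately is familiar from Green [4] and Tierney [14].

Section 2 fixes the notation and Section 3 reviews the earlier proofs. Section 4 contains the algorithm and the complete proof. Section 5 gives two examples that delimit the theorem, and Section 6 concludes.

## 2 Formulation of Graph Partition

### 2.1 Partitions and Probabilities

Let $G=(V,E)$ be a finite graph with $V=\{v_1,\dots,v_N\}$. Let $\Omega$ be the set of partitions of $V$ into unordered nonempty classes, or colors. The target $p$ is any probability on $\Omega$, for example a posterior. Each edge $e$ carries a fixed number $q_e\in[0,1]$. We write $E(\pi)$ for the set of edges whose two ends lie in the same class of $\pi$.

### 2.2 Cuts and Markov Chain Jumps

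Suppose that a nonempty set $A$ is contained in a class $S$ of $\pi$. Its *cut* $\mathcal C(A,\pi)$ is the set of edges between $A$ and $S\setminus A$. The weight of the cut is

$$\omega(A,\pi)=\prod_{e\in\mathcal C(A,\pi)}(1-q_e), \tag{1}$$

where an empty product is 1.

The *detached partition* $\pi^A$ is obtained by replacing $S$ with $A$ and $S\setminus A$, omitting the latter if it is empty. Detaching separates the ends of exactly the cut edges, so

$$E(\pi^A)=E(\pi)\setminus\mathcal C(A,\pi). \tag{2}$$

Write $\pi\sim_A\pi'$ if $A$ lies within a class of each partition and $\pi^A=\pi'^A$. This says that $\pi'$ arises from $\pi$ by giving $A$ its old color, another existing color, or a new color. The relation is symmetric, and it includes splitting, merging, and regrouping.

## 3 Earlier Proofs and What They Compute

This section is for comparison only. Nothing in it is used in our proofs.

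### 3.1 Proofs through the Law of the Bonds

Suppose that each $e\in E(\pi)$ is turned on independently with probability $q_e$. The set $U$ of on edges has the law

$$P(U\mid\pi)=\mathbf 1(U\subseteq E(\pi))\prod_{e\in U}q_e\prod_{e\in E(\pi)\setminus U}(1-q_e). \tag{3}$$

Appendix A of [1] sums (3), weighted by the selection rule, over the configurations in which $A$ is a component. It then pairs the terms for $\pi$ with those for $\pi'$. Appendix B of [1] deals with the fact that two classes can be merged by moving either one. Fifield et al. [3] also compare families of edge configurations for their redistricting sampler, and the first lemma of their supplement is a form of (2).

The auxiliary variable method [2], [7], [8] works with the joint law $p(\pi)P(U\mid\pi)$. Xu et al. [16] apply it to partitions with a varying number of classes, and Mescheder et al. [11] relate it to [1]. To obtain the theorem in this way, one checks that recoloring a component preserves the indicator in (3), cancels the products, applies the Hastings rule given $U$, and sums over $U$. This is already much shorter than the original proof, and it too needs no special treatment of merging.

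### 3.2 Proofs for a Seeded Cluster

For a cluster grown from a seed, the probability of obtaining $A$ is an interior factor times the probability that the boundary edges are refused [9], [15]. Correcting freely chosen bond probabilities by an acceptance step goes back at least to Niedermayer [12].

When a component is instead chosen uniformly, the chance of choosing $A$ depends on the number of components elsewhere in the graph. An interior factor alone no longer suffices. Theorem 1 supplies the appropriate factor for both rules at once.

## 4 Swendsen-Wang Cuts by Coupling

### 4.1 The Algorithm and Its Variants

**Swendsen-Wang Cut: one step from $\pi$**

1. Toss an independent coin for each $e\in E(\pi)$, turning $e$ on with probability $q_e$. Let $U$ be the set of on edges.
2. Select a connected component $A=f(U,\xi)$ of $(V,U)$. Here $\xi$ is a random input independent of the coins, and neither $f$ nor the law of $\xi$ depends on $\pi$.
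3. Propose a partition $\pi'\sim_A\pi$ from an arbitrary distribution $r_A(\pi,\cdot)$.
4. Move to $\pi'$ with the probability $\alpha_A(\pi\to\pi')$ given in Theorem 2. Otherwise, stay at $\pi$.

The variant SWC-1 of [1] chooses a component uniformly, or from another distribution determined by the set of components.

In SWC-2, $\xi$ is a seed vertex with a fixed law, and $A$ is its component. That variant grows $A$ along on edges until every edge of $E(\pi)$ leaving it has been found off. It tosses each coin at most once, so tossing all the coins in advance changes nothing.

### 4.2 The Acceptance Probability

Let $q(A\mid\pi)$ be the probability that Steps 1 and 2 select $A$.

**Theorem 1.** *In the algorithm of Section 4.1, if $A$ is a nonempty subset of a class of $\pi$, then*

$$q(A\mid\pi)=\omega(A,\pi)\,q(A\mid\pi^A). \tag{4}$$

**Proof.** Run Steps 1 and 2 from $\pi$ and from $\pi^A$, with the same coins and the same $\xi$. Let $D$ be the event that all coins on $\mathcal C(A,\pi)$ are off. If $D$ fails, an on edge leaves $A$ in the run from $\pi$, so that run cannot select $A$. If $D$ holds, the two runs have the same $U$ by (2), so they select the same set. Thus,

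$$\{\pi\text{ selects }A\}=D\cap\{\pi^A\text{ selects }A\}.$$

The run from $\pi^A$ uses no coin on the cut, so it is independent of $D$. Finally, $P(D)=\omega(A,\pi)$. □

If $\pi\sim_A\pi'$ and $q(A\mid\pi')>0$, dividing two instances of (4) gives $q(A\mid\pi)/q(A\mid\pi')=\omega(A,\pi)/\omega(A,\pi')$. This is Theorem 1 of [1]. We now prove the main theorem.

**Theorem 2.** *Let $K$ be the transition matrix of the algorithm of Section 4.1 with*

$$\alpha_A(\pi\to\pi')=\min\left(1,\ \frac{\omega(A,\pi')\,r_A(\pi',\pi)\,p(\pi')}{\omega(A,\pi)\,r_A(\pi,\pi')\,p(\pi)}\right), \tag{5}$$

*where $\alpha_A=1$ if the denominator is zero. Then $p(\pi)K(\pi,\pi')=p(\pi')K(\pi',\pi)$ for all $\pi,\pi'$. In particular, $p$ is stationary.*

**Proof.** We may assume $\pi\ne\pi'$. By (4) and (5),

$$
\begin{aligned}
p(\pi)K(\pi,\pi')&=\sum_{A:\,\pi\sim_A\pi'}p(\pi)\,q(A\mid\pi)\,r_A(\pi,\pi')\,\alpha_A(\pi\to\pi')\\
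&=\sum_{A:\,\pi\sim_A\pi'}q(A\mid\pi^A)\,\min\bigl\{\omega(A,\pi)\,r_A(\pi,\pi')\,p(\pi),\ \omega(A,\pi')\,r_A(\pi',\pi)\,p(\pi')\bigr\}.
\end{aligned}
\tag{6}
$$

Since $\pi^A=\pi'^A$ in every term, this expression is symmetric in $\pi$ and $\pi'$. Summing the resulting identity over $\pi$ gives stationarity. □

Ergodicity needs some positivity, which is implicit in [1]. For example, an edge with $q_e=1$ can never be separated once its ends share a color.

**Corollary.** *Suppose in addition that $p>0$, that all $q_e<1$, and that for every vertex $v$:*

- *Step 2 selects $\{v\}$ with positive probability when $U=\emptyset$;*
- *$r_{\{v\}}(\pi,\pi')>0$ whenever $\pi\sim_{\{v\}}\pi'$, including $\pi'=\pi$.*

*Then every entry of $K^N$ is positive, and the law of the chain converges to $p$ from every initial partition.*

**Proof.** The event $U=\emptyset$ has positive probability. Hence, any recoloring of one vertex, including the trivial one, is proposed and accepted with positive probability.

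To reach a given $\pi'$, treat $v_1,\dots,v_N$ in order. Put $v_k$ in the class of an earlier vertex that shares its class in $\pi'$, or in a class of its own if there is no such vertex. By induction, after $k$ steps the partition agrees with $\pi'$ on $\{v_1,\dots,v_k\}$. Thus, $K^N$ is positive, so the chain is irreducible and aperiodic. Every finite chain with these two properties converges to its unique stationary law [10, Theorem 4.9]. □

*Labels and model parameters.* In [1], a state $W$ may carry labels or region models in addition to its partition. Steps 1 and 2 see only the partition, so Theorem 1 is unchanged. Let $r_A(W,W')$ be the probability of proposing the new color and the new models, and use $p(W)$ and $r_A(W,W')$ in (5). With the same substitutions, (6) proves reversibility.

For continuous parameters, read $p$ and $r_A$ as densities. Each term of (6) is then a joint density of the retained, discarded, and newly drawn parameters. The reverse move exchanges the last two groups, which preserves the product reference measure. Integrating the symmetric terms gives detailed balance.

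### 4.3 SWC-3: The Rejection-Free Variant

**Theorem 3.** *Suppose that $p(\pi)>0$ and $q(A\mid\pi)>0$. If Step 3 draws $\pi'\sim_A\pi$ with probability proportional to $\omega(A,\pi')p(\pi')$, and the reverse move uses the same rule, then the proposal is accepted with probability one.*

**Proof.** The normalizer $Z=\sum_{\sigma\sim_A\pi}\omega(A,\sigma)p(\sigma)$ is positive by (4), and it is the same for $\pi$ and $\pi'$. The numerator and denominator in (5) both equal $\omega(A,\pi)p(\pi)\,\omega(A,\pi')p(\pi')/Z$. □

## 5 Examples—Merging and Seeding

Both examples use two vertices joined by one edge with $q_e=1/2$. Let $\pi$ be the split partition, let $\pi'$ be the merged one, and let $p$ be uniform. From either state, Step 3 proposes $(\pi,\pi')$ with probabilities $(1/2,1/2)$ if $A=\{v_1\}$, and with probabilities $(1/3,2/3)$ if $A=\{v_2\}$.

By (5), merging is accepted with probability $1/2$ through $v_1$ and $1/4$ through $v_2$. Splitting is always accepted.

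### 5.1 Example I: Two Ways to Merge

The proof in [1] identifies (5) with the Hastings probability

$$\min\left(1,\frac{p(\pi')Q(\pi',\pi)}{p(\pi)Q(\pi,\pi')}\right),\qquad Q(\pi,\pi')=\sum_{A:\,\pi\sim_A\pi'}q(A\mid\pi)\,r_A(\pi,\pi'). \tag{7}$$

For merging, it relies on an identity between label proposals [1, (48)] that does not hold in general.

Indeed, select components uniformly. Then $Q(\pi,\pi')=7/12$ and $Q(\pi',\pi)=5/24$. Thus, (7) equals $5/14$, which is neither $1/2$ nor $1/4$. Nevertheless,

$$K(\pi,\pi')=\tfrac12\cdot\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac23\cdot\tfrac14=\tfrac5{24}=\tfrac14\cdot\tfrac12+\tfrac14\cdot\tfrac13=K(\pi',\pi).$$

So the algorithm is correct, as Theorem 2 guarantees, but the unrestricted equality of (5) and (7) is false. Appendix A proves the equality when the label ratios of the different paths agree.

### 5.2 Example II: Seeds That Depend on the State

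The condition in Step 2 cannot be dropped. Use the seed $v_1$ in state $\pi$ and the seed $v_2$ in state $\pi'$. Then (5) gives $K(\pi,\pi')=1/4$ and $K(\pi',\pi)=1/6$, so $p$ is not stationary.

Choosing seeds by goodness of fit, as suggested in [1], therefore calls for one more factor. If the seed $v$ has probability $s(v\mid\pi)$, multiply the numerator in (5) by $s(v\mid\pi')$ and the denominator by $s(v\mid\pi)$. To verify this rule, apply Theorem 1 with the seed fixed at $v$. Then (6) becomes a sum over $v$ and $A$, with $s(v\mid\pi)$ and $s(v\mid\pi')$ multiplying the respective entries of the minimum. It is again symmetric.

## 6 Discussion

The Swendsen-Wang cut theorem reduces to the independence statement (4) and the symmetric expression (6). Compared with [1], this removes both appendices of the original proof. The saving over the auxiliary variable derivation is smaller: the bond law (3), its cancellation, and the passage to and from a joint space are no longer needed. The argument concerns correctness only and gives no useful bound on the mixing time.

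## Appendix A

The following proposition connects (5) with (7). It is not needed for the results of Section 4.

**Proposition.** *Let $\pi\ne\pi'$ and $p(\pi)Q(\pi,\pi')>0$. Suppose that one number $\rho$ satisfies $r_A(\pi',\pi)=\rho\,r_A(\pi,\pi')$ for all $A$ with $\pi\sim_A\pi'$. Then (5) equals (7) for every $A$ that contributes a positive term to $Q(\pi,\pi')$. Such a $\rho$ exists if the label proposals are uniform, or if the move is a regrouping, that is, $\pi$ and $\pi'$ have equally many classes.*

**Proof.** Let $\pi\sim_A\pi'$. Since $\pi\neq\pi'$, no vertex outside $A$ shares a class with $A$ in both partitions, so the two cuts are disjoint. By (2), they are $E(\pi)\setminus E(\pi')$ and $E(\pi')\setminus E(\pi)$. Their weights $\omega$ and $\omega'$ therefore do not depend on $A$. Theorem 1 gives

$$Q(\pi,\pi')=\omega M,\qquad Q(\pi',\pi)=\omega'\rho M,\qquad M=\sum_{A:\,\pi\sim_A\pi'}q(A\mid\pi^A)\,r_A(\pi,\pi')>0.$$

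Hence, (5) and (7) both equal $\min\bigl(1,\omega'\rho\,p(\pi')/(\omega\,p(\pi))\bigr)$.

For uniform label proposals, take $\rho=1$. In a regrouping, $A$ is a proper subset of its class in both partitions. It is then exactly the set of vertices that both lose and gain a classmate. So $A$ is unique, and $\rho$ exists. □
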